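# Dimension-Free Rounding of the Riccati Relaxation Into a Deterministic Sensor Schedule

Claude

*Autonomous unpublished manuscript*

***Abstract*—A remote Kalman filter can hear at most $d$ sensors at each time. Replacing the on–off decisions by fractions gives a convex problem, with Riccati solution $\overline P$ and sensing precision $S$, that bounds the cost of every schedule from below. This paper shows that the bound is nearly attained when $\nu=\mathrm{Tr}(S\overline P)$ is small compared with $d$. The process noise covariance is assumed positive definite. For reliable channels and $d>500\nu$, some deterministic schedule never uses more than $d$ sensors and keeps the error covariance below $(1-\sqrt{500\nu/d})^{-2}\overline P$, in the semidefinite order and at every time, apart from a decaying transient. For $d=1$ and $\nu<1/16$, the factor is $(1-4\sqrt\nu)^{-1}$. The state dimension, the number of sensors and the dynamics enter only through $\nu$, and the order $\sqrt{\nu/d}$ cannot be improved. These are existence results. An efficient randomized rule is given for a budget imposed only in expectation. The guarantee extends to the expected covariance over packet-dropping channels under an additional bound on each sensor's loss probability times its signal-to-noise ratio.**

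***Index Terms*—Networked state estimation, sensor scheduling, convex relaxation, algebraic Riccati equation, interlacing polynomials.**

## I. Introduction

The question of which measurement to take next was posed soon after the Kalman filter appeared [1]. It became pressing in networked systems, where many sensors share a few channels. The number of schedules grows exponentially with the horizon, and each decision acts on all later errors through a nonlinear recursion.

One line of work treats the schedules directly. Zhao *et al.* [2] proved that periodic schedules approach the optimal average cost. Gupta *et al.* [3] and Mo *et al.* [4] drew the sensors at random and bounded the expected covariance. For fixed selections, Chamon *et al.* [5] gave finite-horizon greedy guarantees that depend on the system data. Ye *et al.* [6] ruled out a general polynomial-time constant-factor approximation unless P = NP.

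Another line relaxes the decisions to fractions. Yang, Wu, Ren, Yang, Shi and Shi [7], whose work is the starting point here, formulated the scheduling problem over reliable and packet-dropping channels. They then restricted it to fixed selections, derived semidefinite relaxations, and kept the $d$ largest fractions. This worked well in their examples, but the loss from rounding was not bounded. Le Ny *et al.* [8] showed for independent continuous-time plants that a similar bound is approached as the switching period tends to zero. Maity *et al.* [9] tracked the relaxed covariance in discrete time, with a bound involving its distance from the optimal covariance.

Matrix sparsification provides further tools. Siami *et al.* [10] approximated Gramians using few actuators on average. For scalar sensors, the rounding of Allen-Zhu *et al.* [11] gives a fixed selection within a factor $1+O(\sqrt{n/d})$ of the relaxed covariance, where $n$ is the state dimension. This requires more channels than states.

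This paper asks whether the fractional Riccati solution of [7] can be realized by switching, under a hard limit at each time and with $d$ possibly far below $n$. The answer is governed by a number $\nu<n$ read off from the relaxed solution. The contributions are as follows. All assume a positive definite process noise covariance.

1) For reliable channels and $\nu/d<1/500$, a deterministic schedule stays within a factor $(1-\sqrt{500\nu/d})^{-2}$ of the relaxed covariance in all directions and at all times, up to a transient. The plant may be unstable and the measurements may be vectors. To our knowledge, no such dimension-free bound was known. The order $\sqrt{\nu/d}$ is shown to be optimal for the largest eigenvalue, for every $d$.

2) When only the expected number of transmissions is limited, a randomized rule gives a guarantee of the same kind at polynomial cost per step.

3) For packet-dropping channels, the first result extends to the true expected covariance, provided each sensor's loss probability times its signal-to-noise ratio is small enough.

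The first result uses the polynomial method by which Marcus, Spielman and Srivastava solved the Kadison–Singer problem [12]. Filtering requires two further steps. Every partial sum must be controlled, and the permitted error at time $k$ must be paid for by information received up to time $k$. The construction is not claimed to run in polynomial time.

Section II sets up the problem. Sections III and IV treat reliable and packet-dropping channels. Examples and conclusions follow.

*Notations:* $X'$ is the transpose of $X$, and $\mathbf E$ denotes expectation. Inequalities between symmetric matrices, and concavity of matrix maps, refer to the semidefinite order. A *value* of a finitely valued random matrix is an outcome of positive probability.

## II. Problem Setup

### A. System Model

Consider

$$x_{k+1}=Ax_k+w_k,\tag{1}$$
$$y_k^i=C_ix_k+v_k^i,\qquad i=1,\dots,N,\tag{2}$$

where $x_k\in\mathbb R^n$ and $C_i\ne0$. The initial state and all noise vectors are independent, zero-mean and Gaussian. The covariances of $x_0$, $w_k$ and $v_k^i$ are $\Pi\ge0$, $Q>0$ and $R_i>0$. The plant is detectable from all the sensors together.

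### B. Sensor Scheduling and Channel Model

Put $\gamma_k^i=1$ if sensor $i$ transmits at time $k\ge1$, and $\gamma_k^i=0$ otherwise. These variables form a *schedule* $\boldsymbol\theta$. A transmission costs power $c_i\in[0,c_{\max}]$.

A transmitted packet arrives if $\tau_k^i=1$. The $\tau_k^i$ are Bernoulli variables of mean $\lambda_i\in(0,1]$, independent of each other and of the initial state and noises. The channels are *reliable* if every $\lambda_i=1$.

### C. Estimation Process

Define

$$h(X)=AXA'+Q,\qquad g(X;S)=\big(h(X)^{-1}+S\big)^{-1},\qquad \mathcal I(Y)=h(Y^{-1})^{-1}.$$

The error covariance of the Kalman filter satisfies

$$P_{k|k}=g\Big(P_{k-1|k-1};\sum_i\gamma_k^i\tau_k^iC_i'R_i^{-1}C_i\Big),\qquad P_{0|0}=\Pi.\tag{3}$$

We use the following standard facts. The map $g$ is nondecreasing and concave in $X$, and nonincreasing in $S$. The map $\mathcal I$ is nondecreasing and concave, because

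$$\zeta'\mathcal I(Y)\zeta=\min_u\{u'Yu+(\zeta-Au)'Q^{-1}(\zeta-Au)\}.\tag{4}$$

Moreover,

$$g(aX;S/a)\le a\,g(X;S),\qquad a\ge1.\tag{5}$$

If $X\ge g(X;S)$, then the iterates of $g(\cdot\,;S)$ from $X$ decrease to its unique positive definite fixed point.

### D. Problem Description

Let $f$ be a continuous, convex, nondecreasing and positively homogeneous function of a positive semidefinite matrix, with $f(X)>0$ for $X\ne0$. Examples are the trace, the largest eigenvalue and the largest diagonal entry. The average and peak costs are

$$J_{\rm av}(\boldsymbol\theta)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^Tf(\mathbf EP_{k|k}),\qquad J_{\rm pk}(\boldsymbol\theta)=\limsup_{k\to\infty}f(\mathbf EP_{k|k}).$$

*Problem 1:* For a positive integer $d$, minimize $J_{\rm av}$ or $J_{\rm pk}$ subject to $\sum_i\gamma_k^i\le d$ for all $k$.

For $\boldsymbol\gamma\in[0,1]^N$, define

$$S_i=\lambda_iC_i'R_i^{-1}C_i,\qquad S=S(\boldsymbol\gamma)=\sum_i\gamma^iS_i.$$

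Call $\boldsymbol\gamma$ *admissible* if $\overline P=g(\overline P;S)$ has a solution $\overline P=\overline P(\boldsymbol\gamma)>0$.

*Problem 2:* Minimize $f(\overline P(\boldsymbol\gamma))$ over admissible $\boldsymbol\gamma$ with $\sum_i\gamma^i\le d$.

For reliable channels and the trace, this is Problem 5 of [7]. It amounts to minimizing $f(Y^{-1})$ under the convex constraint $0<Y\le\mathcal I(Y)+S(\boldsymbol\gamma)$. The sublevel sets are compact, so a minimizer exists. Denote the optimal value by $J^\dagger$. The following lower bound is of a known type [4], [8].

*Lemma 1:* Every schedule feasible for Problem 1, even one that reacts to past arrivals, satisfies $J^\dagger\le J_{\rm av}\le J_{\rm pk}$.

*Proof:* See the Appendix. ■

For admissible $\boldsymbol\gamma$, put

$$\ell_i=\mathrm{Tr}(S_i\overline P),\qquad \nu=\sum_i\gamma^i\ell_i=\mathrm{Tr}(S\overline P).\tag{6}$$

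*Remark 1:* The number $\nu$ is the trace of the Kalman gain times the measurement matrix of the relaxed filter. Since $S<\overline P^{-1}$, we have $\nu<n$. For reliable channels and $\sum_i\gamma^i=d$, the ratio $\nu/d$ is the average residual signal-to-noise ratio of one measurement. It is small when each measurement makes a small correction, however large $n$ is.

## III. Sensor Scheduling Over Reliable Channels

In this section $\lambda_i=1$, and an admissible $\boldsymbol\gamma$ is fixed. The theorems are stated for $\Pi\le\overline P$.

*Remark 2:* A larger $\Pi$ adds only a transient. Suppose that a schedule started from $\overline P$ has covariances $\hat P_k\le\beta\overline P$. Since $Q>0$, there is $\rho<1$ with $A\hat P_kA'\le\rho h(\hat P_k)$ for all $k$. Thus

$$h((1+s)\hat P_k)\le(1+\rho s)h(\hat P_k),\qquad s\ge0.\tag{7}$$

By induction, $\Pi\le(1+s)\overline P$ gives $P_{k|k}\le(1+s\rho^k)\beta\overline P$.

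### A. Rounding All Partial Sums Causally

*Lemma 2:* Let $X_1,\dots,X_m$ be finitely valued random positive semidefinite matrices with means $B_j$. Let $Z>0$ and $t_j\ge\mathrm{Tr}(B_jZ^{-1})$. One can choose a value of each $X_j$ so that

$$Z+\sum_{j=1}^k(X_j-B_j)+\sum_{j=1}^m\frac{2t_j}{1+2t_j}B_j>0,\qquad k=0,\dots,m.\tag{8}$$

*Proof:* See the Appendix. ■

*Remark 3:* Bounds of this type for the full sum come from [12]. They were extended to higher rank by M. Cohen and by Brändén [13], and to nonuniform variances by Kyng *et al.* [14]. Our proof uses their ideas. The additional observation is that the intermediate polynomials certify the partial sums.

For a sequence $G=(G_1,G_2,\dots)$ of positive semidefinite matrices and a trajectory $z=(z_0,z_1,\dots)$, define

$$M_k^G(z)=z_0'\overline P^{-1}z_0+\sum_{l=1}^k\Big[(z_l-Az_{l-1})'Q^{-1}(z_l-Az_{l-1})+z_l'G_lz_l\Big].$$

Write $M_k$ when $G_l\equiv S$. Let $P_0^G=\overline P$ and $P_l^G=g(P_{l-1}^G;G_l)$. Repeated use of (4) gives

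$$\min\{M_k^G(z):z_k=\zeta\}=\zeta'(P_k^G)^{-1}\zeta.\tag{9}$$

Consequently, for $0\le\varepsilon<1$, a schedule satisfies $P_{k|k}\le\overline P/(1-\varepsilon)$ whenever

$$\sum_{l=1}^kz_l'\Big(\sum_i\gamma_l^iS_i-S\Big)z_l\ge-\varepsilon M_k(z)\quad\text{for all }z.\tag{10}$$

It suffices to achieve (10) for all $k\le T$, for each finite $T$. Indeed, (10) and the budgets involve only decisions up to time $k$, and each step has finitely many options. König's lemma then gives an infinite schedule.

One might apply Lemma 2 with $Z$ proportional to the matrix of $M_T$. However, $M_T$ contains future information, which can be much larger than $M_k$. We use instead the inverse covariance of the *error process of the filter*.

*Lemma 3:* For every $G$ and $T$, there is a matrix $\Omega>0$ on trajectories $(z_0,\dots,z_T)$ with the following properties.

1) The $l$-th diagonal block of $\Omega^{-1}$ is $P_l^G$.

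2) For each $k\le T$, every $(z_0,\dots,z_k)$ has an extension $z$ such that

$$z'\Omega z\le M_k^G(z),\qquad\sum_{l=k+1}^Tz_l'G_lz_l\le M_k^G(z).\tag{11}$$

*Proof:* See the Appendix. ■

### B. Solution for a Single Channel

*Theorem 1:* Suppose that $\sum_i\gamma^i\le1$, $\nu<1/16$ and $\Pi\le\overline P$. There is a deterministic schedule, using at most one sensor at each time, such that

$$P_{k|k}\le\frac{\overline P}{1-4\sqrt\nu}\qquad\text{for all }k.$$

*Proof:* If $\nu=0$, then $S=0$ and no sensor is needed. Otherwise let $X_l$ equal $S_i$ with probability $\gamma^i$, and zero with the remaining probability. Place $X_l$ in the $l$-th diagonal block of the trajectory space.

Take $\Omega$ from Lemma 3 with $G_l\equiv S$. Apply Lemma 2 with $Z=\eta\Omega$ and $t_l=\nu/\eta$. Evaluating (8) on the extension in (11) gives

$$\sum_{l\le k}z_l'(X_l-S)z_l\ge-\eta z'\Omega z-\frac{2\nu}{\eta}\sum_{l\le T}z_l'Sz_l\ge-\Big(\eta+\frac{4\nu}{\eta}\Big)M_k(z).$$

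The choice $\eta=2\sqrt\nu$ yields (10) with $\varepsilon=4\sqrt\nu$. ■

### C. Solution for General Budgets

With several channels, a sensor must not be chosen twice in one step. We therefore round one binary digit at a time, following Lovász, Spencer and Vesztergombi [15]. To handle very accurate sensors, define

$$\phi_c(X)=\frac{X}{1+c\,\mathrm{Tr}(X\overline P)}.$$

This map is nonincreasing in $c\ge0$, and direct substitution gives

$$\phi_c(a\phi_\kappa(X))=a\phi_{\kappa+ac}(X),\qquad a,\kappa\ge0.\tag{12}$$

*Lemma 4:* Let $\varepsilon>0$. For each $1\le l\le T$, let $X_{l,j}$ be finitely many finitely valued random positive semidefinite $n\times n$ matrices. Their values can be chosen so that, for all $k\le T$ and all $z$,

$$\sum_{l\le k}\sum_jz_l'\big(X_{l,j}-\mathbf E\phi_{40/\varepsilon}(X_{l,j})\big)z_l\ge-\varepsilon M_k(z).$$

*Proof:* See the Appendix. ■

*Theorem 2:* Let $0<\varepsilon<1$ and $\Pi\le\overline P$. There is a deterministic schedule such that, for all $k$,

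$$P_{k|k}\le\frac{\overline P}{1-\varepsilon},$$

$$\sum_i\gamma_k^i\le\Big\lceil\sum_i\gamma^i+\frac{500\nu}{\varepsilon}\Big\rceil,\qquad\sum_ic_i\gamma_k^i\le\sum_ic_i\gamma^i+c_{\max}\Big(1+\frac{500\nu}{\varepsilon}\Big).$$

*Proof:* Put $\pi_i=\min\{1,\gamma^i(1+500\ell_i/\varepsilon)\}$. Sensors with $\pi_i=1$ transmit at all times. They contribute nonnegative terms to (10), so we set them aside.

For each remaining sensor, choose a dyadic rational $w^i$ with

$$\gamma^i(1+480\ell_i/\varepsilon)\le w^i\le\pi_i.$$

This is possible because $\ell_i>0$; if $\gamma^i=0$, take $w^i=0$. Add a dummy sensor of zero precision and zero cost, with a weight in $[0,1)$ that makes the total weight an integer. All weights are multiples of $2^{-b_0}$ for some $b_0$. Give each time $l\le T$ its own copy $w_l^i$ of them.

Set

$$\varepsilon_b=\varepsilon(1-2^{-1/2})2^{(1-b)/2},\qquad\kappa_0=0,\qquad\kappa_b=\kappa_{b-1}+2^{1-b}\frac{40}{\varepsilon_b}.$$

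Then $\sum_{b\ge1}\varepsilon_b=\varepsilon$ and $\kappa_b\le40(1-2^{-1/2})^{-2}/\varepsilon<480/\varepsilon$.

We descend from level $b_0$ to level $0$. At level $b$, the weights are multiples of $2^{-b}$, and we write

$$H_l^{(b)}=\sum_iw_l^i\phi_{\kappa_b}(S_i).$$

At each time, the number of weights that are odd multiples of $2^{-b}$ is even, since the total is an integer. Sort those sensors by cost and pair neighbors. In each pair, subtract $2^{-b}$ from both weights, and then add $2^{1-b}$ to one of them. The weights stay in $[0,1]$, and their sum is unchanged. By the sorting, the total cost rises by at most $2^{-b}c_{\max}$.

To decide who receives the addition, associate with a pair $\{i,i'\}$ the random matrix $X$ that equals

$$2^{1-b}\phi_{\kappa_{b-1}}(S_i)\quad\text{or}\quad2^{1-b}\phi_{\kappa_{b-1}}(S_{i'})$$

with equal probabilities. By (12),

$$\mathbf E\phi_{40/\varepsilon_b}(X)=2^{-b}\big(\phi_{\kappa_b}(S_i)+\phi_{\kappa_b}(S_{i'})\big).$$

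Since $\phi_{\kappa_{b-1}}\ge\phi_{\kappa_b}$, the difference $H_l^{(b-1)}-H_l^{(b)}$ is at least the sum of $X-\mathbf E\phi_{40/\varepsilon_b}(X)$ over the pairs at time $l$. Lemma 4 therefore provides decisions with

$$\sum_{l\le k}z_l'\big(H_l^{(b-1)}-H_l^{(b)}\big)z_l\ge-\varepsilon_bM_k(z),\qquad k\le T.$$

Sum over $b$. The final weights are Boolean, and $H_l^{(0)}$ is their sensing precision. The initial weights satisfy $w^i\phi_{\kappa_{b_0}}(S_i)\ge\gamma^iS_i$. This proves (10).

Each step uses at most $\lceil\sum_i\pi_i\rceil$ sensors and power at most $\sum_ic_i\pi_i+c_{\max}$. The stated budgets follow from (6). ■

Both constructions use only sensors with $\gamma^i>0$.

*Corollary 1:* Let $\boldsymbol\gamma$ solve Problem 2. Define

$$\beta=\big(1-\sqrt{500\nu/d}\big)^{-2}\quad\text{if }d>500\nu,$$

or alternatively $\beta=(1-4\sqrt\nu)^{-1}$ if $d=1$ and $\nu<1/16$. In either case, some deterministic schedule feasible for Problem 1 satisfies $P_{k|k}\le\beta\overline P$ for all $k$ when $\Pi\le\overline P$. For every $\Pi$, it satisfies

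$$J^\dagger\le J_{\rm av}\le J_{\rm pk}\le\beta J^\dagger.$$

*Proof:* The second case is Theorem 1, and $\nu=0$ is trivial. Otherwise put $\varepsilon=\sqrt{500\nu/d}$. By (5) and monotonicity, $(1-\varepsilon)\boldsymbol\gamma$ is admissible, and its Riccati solution lies between $\overline P$ and $\overline P/(1-\varepsilon)$. Its parameter (6) is thus at most $\nu$.

Apply Theorem 2 to $(1-\varepsilon)\boldsymbol\gamma$, noting that $(1-\varepsilon)d+500\nu/\varepsilon=d$. Lemma 1 and Remark 2 give the cost bounds. ■

The square root cannot be replaced by a higher power.

*Theorem 3:* For every integer $d\ge1$ and real $D\ge1$, there is a system with reliable channels for which a solution of Problem 2 with $f=\lambda_{\max}$ has $1/D\le\nu/d\le2/D$, and every feasible schedule satisfies

$$\liminf_{k\to\infty}\lambda_{\max}(P_{k|k})\ge\Big(1+\frac1{150}\sqrt{\frac\nu d}\Big)J^\dagger.$$

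*Proof:* See the Appendix. ■

### D. An Efficient Rule Under an Expected Budget

The following rule adapts the randomized barrier method of Cohen *et al.* [16] to the Riccati recursion. For $\varepsilon=1$, its bounds are a dynamic analogue of those of Dereziński *et al.* [17].

Fix $0<\varepsilon\le1$ and initialize $Z=\varepsilon\overline P^{-1}$. At each time $k$:

1) Replace $Z$ by $\varepsilon\,\mathcal I(Z/\varepsilon)+\varepsilon S$.

2) For $i=1,\dots,N$ in turn, set $\gamma_k^i=1$ with probability $\min\{1,\gamma^i(1+\mathrm{Tr}(S_iZ^{-1}))\}$, and set it to zero otherwise. Then add $(\gamma_k^i-\gamma^i)S_i$ to $Z$.

Each time step takes $O(Nn^3)$ arithmetic operations.

*Theorem 4:* If $\Pi\le\overline P$, then for all $k$ this rule gives

$$\mathbf EP_{k|k}\le\overline P,\qquad\mathbf E\sum_i\gamma_k^i\le\sum_i\gamma^i+\frac\nu\varepsilon.$$

If $\varepsilon<1$, every realization also satisfies $P_{k|k}\le\overline P/(1-\varepsilon)$.

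*Proof:* Consider one update in step 2, with probability $\pi$ and weight $\gamma=\gamma^i$. If $\pi=1$, then $Z$ does not decrease. Otherwise $\gamma\,\mathrm{Tr}(S_iZ^{-1})<1$, so $Z$ stays positive definite. Each eigenvalue $\mu$ of $Z^{-1/2}S_iZ^{-1/2}$ then satisfies $\pi\ge\gamma(1+(1-\gamma)\mu)$, which implies

$$\frac{\pi}{1+(1-\gamma)\mu}+\frac{1-\pi}{1-\gamma\mu}\le1.$$

Hence step 2 never increases $\mathbf EZ^{-1}$. Step 1 applies the concave nondecreasing map $g(\cdot\,;S)$ to $\varepsilon Z^{-1}$. Therefore $\mathbf EZ^{-1}\le\overline P/\varepsilon$ throughout, and $\mathbf E\gamma_k^i\le\gamma^i(1+\ell_i/\varepsilon)$.

By monotonicity, we may take $\Pi=\overline P$. Concavity gives

$$\mathcal I\big((1-\varepsilon)\overline P^{-1}+Z\big)\ge(1-\varepsilon)(\overline P^{-1}-S)+\varepsilon\,\mathcal I(Z/\varepsilon).$$

By induction, $P_{k|k}^{-1}\ge(1-\varepsilon)\overline P^{-1}+Z$ at the end of each step. This proves the last claim. Convexity of the inverse gives $P_{k|k}\le(1-\varepsilon)\overline P+\varepsilon^2Z^{-1}$, which proves the first. ■

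## IV. Sensor Scheduling Over Packet-Dropping Channels

The modified Riccati equation of [7] treats a packet loss as extra measurement noise proportional to the current error. A bound that holds at every time and in every direction controls this noise, whichever sensor is scheduled.

Fix an admissible $\boldsymbol\gamma$, and recall that $S_i$ includes the factor $\lambda_i$. Let $\sigma\ge0$ satisfy

$$(1-\lambda_i)\,C_ih(\overline P)C_i'\le\sigma R_i\qquad\text{whenever }\gamma^i>0.\tag{13}$$

*Theorem 5:* Consider a deterministic schedule using only sensors with $\gamma^i>0$. Suppose that

$$\hat P_0=\overline P,\qquad\hat P_k=g\Big(\hat P_{k-1};\sum_i\gamma_k^iS_i\Big)$$

satisfies $\hat P_k\le\beta\overline P$ for all $k\ge0$, and that $\beta\sigma<1$. There is $\rho<1$ such that, if $\Pi\le(1+s)\overline P$ with $s\ge0$, then

$$\mathbf EP_{k|k}\le(1+s\rho^k)\frac{\beta}{1-\beta\sigma}\,\overline P\qquad\text{for all }k.$$

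*Proof:* Take $\rho$ from (7) and put $a_k=(1+s\rho^k)/(1-\beta\sigma)$. Then $1+a_k\beta\sigma\le a_k$. We show by induction that $\mathbf EP_{k|k}\le a_k\hat P_k$, which is clear for $k=0$.

Let $e$ be the prediction error at time $k$. The induction hypothesis and (7) give

$$X:=\mathbf E[ee']\le a_kh(\hat P_{k-1})\le a_k\beta h(\overline P).$$

For each scheduled sensor, the estimator can form $\lambda_i^{-1}\tau_k^i(C_ie+v_k^i)$. Write this vector as $C_ie+\xi_i$. The $\xi_i$ are uncorrelated with each other and with $e$. By (13),

$$\mathbf E[\xi_i\xi_i']=\lambda_i^{-1}\big(R_i+(1-\lambda_i)C_iXC_i'\big)\le a_kR_i/\lambda_i.$$

The best linear estimate of $e$ from these vectors therefore has error covariance at most

$$\Big(X^{-1}+a_k^{-1}\sum_i\gamma_k^iS_i\Big)^{-1}\le a_k\hat P_k.$$

The Kalman filter is the conditional mean, so it does at least as well. ■

*Corollary 2:* Let $\boldsymbol\gamma$ solve Problem 2. Suppose that one of the conditions on $\nu$ in Corollary 1 holds, and that the corresponding $\beta$ satisfies $\beta\sigma<1$. Some deterministic schedule feasible for Problem 1 has

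$$J^\dagger\le J_{\rm av}\le J_{\rm pk}\le\frac{\beta}{1-\beta\sigma}J^\dagger.$$

*Proof:* Apply Corollary 1 to the reliable system with noise covariances $R_i/\lambda_i$. Then use Theorem 5 and Lemma 1. ■

This schedule needs no acknowledgments. By Lemma 1, it is within the stated factor of every schedule that uses them.

## V. Examples

In the first example, let $A$ be any orthogonal matrix, $Q=qI$ and $d=1$. The sensors have unit rows $C_i$, noise variances $R_i=1$ and a common arrival rate $\lambda$. Suppose that $\sum_i\gamma^iC_i'C_i=I/n$. Then $\overline P=pI$, where $p(p+q)=qn/\lambda$. Hence $\nu=\lambda p\le\sqrt{\lambda qn}$, and (13) holds with $\sigma=(1-\lambda)(p+q)$.

Take $qn=10^{-6}$ and $\Pi\le\overline P$. For reliable channels, Theorem 1 gives $P_{k|k}\le1.15\overline P$ for all $k$, in every dimension. For $\lambda=1/2$, Theorems 1 and 5 give $\mathbf EP_{k|k}\le1.13\overline P$, with the corresponding $\overline P$. By comparison, when $A=I$ and $n\ge2$, every fixed selection has unbounded error. Independent, identically distributed choices give $\sup_k\|P_{k|k}\|=\infty$ almost surely, because they contain arbitrarily long runs of one sensor.

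The second example shows that a restriction on $\nu/d$ is needed. Take reliable channels, $A=0$, $Q=I$ and $n=d+1$, with one sensor of noise variance $r$ for each coordinate. The weights $d/(d+1)$ give $\nu<d+1$, and $\overline P\to0$ as $r\to0$. Every feasible schedule nevertheless leaves a coordinate with variance one at each time.

## VI. Conclusion

For $Q>0$ and sufficiently small $\nu/d$, switching over reliable channels realizes the fractional Riccati solution of [7] within a factor $1+O(\sqrt{\nu/d})$. The bound holds in every direction and, up to a transient, at every time, under a hard channel limit. Its order is optimal for the largest eigenvalue. It extends to packet-dropping channels when $\beta\sigma<1$.

Two questions remain open here: finding the hard-budget schedule in polynomial time, and treating accurate sensors on lossy channels, where $\beta\sigma\ge1$. The constant $500$ has not been optimized.

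## Appendix

We first give three preliminary lemmas, which follow the method of [12], [13]. For a polynomial $p$ on symmetric $r\times r$ matrices, let $\partial_Bp$ be its derivative in direction $B$, and write $p^B=p+\partial_Bp$.

Let $\mathcal P$ consist of the polynomials obtained from $\det$ by finitely many operations $p\mapsto p^B$ with $B\ge0$. Each equals $\det$ plus terms of lower degree. Define

$$\mathcal U(p)=\{Z:p(Z+V)>0\text{ for all }V\ge0\}.$$

In particular, $\mathcal U(\det)$ is the positive definite cone.

*Lemma 5:* Let $p\in\mathcal P$, let $Z$ be real symmetric, and let $B,V\ge0$.

1) If $V>0$, then $p(Z+\mathrm iV)\ne0$. The polynomial $u\mapsto p(Z+uB)$ is identically zero or has only real roots.

2) $Z\in\mathcal U(p)$ if and only if all roots of $u\mapsto p(Z+uI)$ are negative. In that case $p(Z+V)\ge p(Z)$.

3) If $Z\in\mathcal U(p)$, then $\Phi(u)=(\partial_Vp/p)(Z+uB)$ is nonincreasing and convex to the right of all roots of $p(Z+uB)$.

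*Proof:* 1) The first assertion holds for $\det$. Suppose that it holds for $p$. Then $\psi(u)=p(Z+\mathrm iV+uB)$ has no root in the closed upper half-plane. Thus $\psi$ is constant or $\mathrm{Im}(\psi'(0)/\psi(0))<0$. In both cases $\psi(0)+\psi'(0)\ne0$, which is the assertion for $p^B$. Real-rootedness follows for $B>0$, and for $B\ge0$ by Hurwitz's theorem.

2) Necessity is clear. Conversely, suppose that the roots are negative. For $V>0$, the polynomial $p(Z+uV)$ has degree $r$, positive leading coefficient and real roots. As $V$ moves continuously from $I$ within the positive definite cone, no root crosses zero, since $p(Z)\ne0$. All roots stay negative, so $p(Z+V)\ge p(Z)>0$. Continuity extends this to $V\ge0$.

3) Let $V>0$ and $\mathrm{Im}\,u>0$. By part 1, $s\mapsto p(Z+uB+sV)$ has no root with $\mathrm{Im}\,s>0$ and is nonzero at $s=0$. Its logarithmic derivative at zero gives $\mathrm{Im}\,\Phi(u)\le0$. This persists for $V\ge0$. A real rational function with this property has the form

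$$\Phi(u)=\alpha_0-\alpha_1u+\sum_j\frac{\omega_j}{u-u_j},\qquad\alpha_1,\omega_j\ge0.$$

The poles $u_j$ are among the roots of $p(Z+uB)$, and the claim follows. ■

Since $p(Z+uI)$ is monic and real-rooted, part 2 gives a *continuity principle*: if $p\in\mathcal P$ and $Z$ vary continuously with $p(Z)\ne0$, then the property $Z\in\mathcal U(p)$ is preserved. Part 2 also shows that $\mathcal U(p)\subseteq\mathcal U(p^B)$.

*Lemma 6:* Let $p\in\mathcal P$, and let $X\ge0$ be finitely valued with mean $B$. If $Z\in\mathcal U(p^B)$, then $Z+X\in\mathcal U(p)$ for some value of $X$. In particular, taking $X$ constant, $Z+B\in\mathcal U(p)$.

*Proof:* Since $p^B(Z)=\mathbf Ep^X(Z)$, some value $X$ has $p^X(Z)>0$. Along the segment from $B$ to $X$, the corresponding polynomials belong to $\mathcal P$ and are positive at $Z$. The continuity principle gives $Z\in\mathcal U(p^X)$.

Let $s_0$ be the largest root of $s\mapsto p(Z+X+sI)$, and suppose that $s_0\ge0$. For $s>s_0$, put $\psi(u)=p(Z+sI+uX)$. This polynomial is real-rooted and positive for $u\ge1$. Also, $\psi+\psi'>0$ on $[0,\infty)$.

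If $\deg\psi\ge2$, then $\psi\le0$ at the largest root of $\psi'$, so that root is negative. By Rolle's theorem, $\psi$ is then convex on $[0,\infty)$. Convexity is trivial for smaller degrees. Hence

$$p(Z+X+sI)=\psi(1)\ge\psi(0)+\psi'(0)=p^X(Z+sI).$$

Letting $s\downarrow s_0$ gives $0\ge p^X(Z+s_0I)>0$, a contradiction. ■

*Lemma 7:* Let $p\in\mathcal P$, $Z\in\mathcal U(p)$, $B\ge0$ and $t\ge\partial_B\log p(Z)$. Put $a=1/(1+2t)$. Then $Z-aB\in\mathcal U(p^B)$, and

$$\partial_V\log p^B(Z-aB)\le\partial_V\log p(Z)\qquad\text{for all }V\ge0.$$

*Proof:* Let $-r_j<0$ be the roots of $p(Z+uB)$, and put

$$\Psi(u)=\partial_B\log p(Z+uB)=\sum_j\frac1{u+r_j}.$$

Since $\Psi(0)\le t$, each $a/r_j$ is at most $at\le1/2$. Thus there is no root in $[-a,0]$, and $0\le\Psi(-a)\le2t$. The continuity principle gives $Z-aB\in\mathcal U(p)\subseteq\mathcal U(p^B)$.

Differentiate the logarithm of $p^B=p\,(1+\partial_B\log p)$. With $\Phi$ as in Lemma 5,

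$$\partial_V\log p^B(Z-aB)=\Phi(-a)+\frac{\Phi'(-a)}{1+\Psi(-a)}\le\Phi(-a)+a\Phi'(-a)\le\Phi(0).$$

The two inequalities use monotonicity and convexity of $\Phi$, respectively. ■

### A. Proof of Lemma 1

Only the first inequality needs proof, and we may assume $J_{\rm av}<\infty$. For $k\ge1$, the matrices $P_{k|k}^{-1}$ are uniformly bounded because $Q>0$. Let $Y_T$ and $\gamma^{i,T}$ be the averages of $\mathbf EP_{k|k}^{-1}$ and $\mathbf E\gamma_k^i$ over $1\le k\le T$.

The current arrivals are independent of the current decisions. Thus (3) and concavity give

$$Y_T\le\mathcal I(Y_T)+\sum_i\gamma^{i,T}S_i+O(1/T)I.$$

Convexity of the inverse and the properties of $f$ give $f(Y_T^{-1})\le T^{-1}\sum_{k\le T}f(\mathbf EP_{k|k})$. In particular, $Y_T^{-1}$ is bounded.

Along a subsequence we obtain $X=\lim Y_T^{-1}>0$ and a limit $\boldsymbol\gamma$ with $\sum_i\gamma^i\le d$. They satisfy $X\ge g(X;S(\boldsymbol\gamma))$ and $f(X)\le J_{\rm av}$. Hence $\boldsymbol\gamma$ is admissible, $\overline P(\boldsymbol\gamma)\le X$, and $J^\dagger\le J_{\rm av}$. ■

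### B. Proof of Lemma 2

Put

$$p_k=\prod_{j>k}(1+\partial_{B_j})\det,\qquad Z_0=Z-\sum_{j=1}^m\frac{B_j}{1+2t_j}.$$

We have $Z\in\mathcal U(\det)$ and $\partial_{B_j}\log\det(Z)\le t_j$ for every $j$. Lemma 7 preserves all these derivative bounds. Applying it $m$ times gives $Z_0\in\mathcal U(p_0)$.

Since $p_{k-1}=p_k^{B_k}$, Lemma 6 lets us choose the values successively so that

$$Z_k=Z_0+X_1+\dots+X_k\in\mathcal U(p_k).$$

Now fix $k$, and apply the last assertion of Lemma 6 with $B_{k+1},\dots,B_m$ in turn. It gives $Z_k+\sum_{j>k}B_j\in\mathcal U(\det)$, which is (8). ■

### C. Proof of Lemma 3

Write $P_l=P_l^G$ and $\Lambda_l=h(P_{l-1})$. Define

$$U_l=I-P_lG_l=P_l\Lambda_l^{-1},\qquad K_l=\big[\,U_lQ^{1/2}\ \ \ P_lG_l^{1/2}\,\big].$$

Since $U_l$ is invertible, $K_lK_l'>0$. Define $\Omega$ by

$$z'\Omega z=z_0'\overline P^{-1}z_0+\sum_{l=1}^T(z_l-U_lAz_{l-1})'(K_lK_l')^{-1}(z_l-U_lAz_{l-1}).\tag{14}$$

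This is the inverse covariance of the Gaussian sequence $e_l=U_lAe_{l-1}+K_l\xi_l$, where $e_0$ has covariance $\overline P$ and the $\xi_l$ are independent standard Gaussian vectors. The identity

$$U_l\Lambda_lU_l'+P_lG_lP_l=P_l(\Lambda_l^{-1}+G_l)P_l=P_l$$

shows inductively that $e_l$ has covariance $P_l$. This proves part 1.

For part 2, extend the trajectory by $z_l=U_lAz_{l-1}$ for $l>k$. These steps contribute zero to (14). For $l\le k$,

$$z_l-U_lAz_{l-1}=K_l\begin{bmatrix}Q^{-1/2}(z_l-Az_{l-1})\\G_l^{1/2}z_l\end{bmatrix}.$$

Since $K_l'(K_lK_l')^{-1}K_l\le I$, the first inequality in (11) follows term by term.

For $l>k$, we have $Az_{l-1}=\Lambda_lP_l^{-1}z_l$. Using (4),

$$\begin{aligned}z_{l-1}'P_{l-1}^{-1}z_{l-1}&\ge(Az_{l-1})'\Lambda_l^{-1}(Az_{l-1})\\&=z_l'(\Lambda_l^{-1}+2G_l+G_l\Lambda_lG_l)z_l\\&\ge z_l'P_l^{-1}z_l+z_l'G_lz_l.\end{aligned}$$

Summation and (9) give $\sum_{l>k}z_l'G_lz_l\le z_k'P_k^{-1}z_k\le M_k^G(z)$. ■

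### D. Proof of Lemma 4

Put $\eta=\varepsilon/2$ and $t(X)=\mathrm{Tr}(X\overline P)/\eta$, so that $\phi_{40/\varepsilon}(X)=X/(1+20t(X))$.

First consider any family $X_{l,j}$ with means $B_{l,j}$. Set

$$t_{l,j}=t(B_{l,j}),\qquad L_l=\sum_j\frac{2t_{l,j}}{1+2t_{l,j}}B_{l,j},\qquad G_l=S+L_l/\eta.$$

Take $\Omega$ from Lemma 3. Place $X_{l,j}$ in the $l$-th diagonal block, and order the matrices by time. Since $G_l\ge S$, we have $P_l^G\le\overline P$. Lemma 2 therefore applies with $Z=\eta\Omega$ and the numbers $t_{l,j}$.

On the extension in (11),

$$\eta z'\Omega z+\sum_{l>k}z_l'L_lz_l\le2\eta M_k^G(z)=\varepsilon M_k(z)+2\sum_{l\le k}z_l'L_lz_l.$$

Substitution in (8) gives, for all $k\le T$,

$$\sum_{l\le k}\sum_jz_l'\Big(X_{l,j}-\frac{1-4t_{l,j}}{1+2t_{l,j}}B_{l,j}\Big)z_l\ge-\varepsilon M_k(z).\tag{15}$$

We apply (15) to a modified family. For each given $X$, multiply the probability of each value by $(1+20t(X))^{-1}/\omega$, where $\omega=\mathbf E(1+20t(X))^{-1}$. The new mean is $\tilde B=\mathbf E\phi_{40/\varepsilon}(X)/\omega$, with expectations taken under the original law. Writing $\tilde t=t(\tilde B)$, we have $1+20\tilde t=1/\omega$. Hence

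$$\mathbf E\phi_{40/\varepsilon}(X)=\frac{\tilde B}{1+20\tilde t}.$$

Use $X/(1+9\tilde t)$, under the new law, in (15). The matrix subtracted there becomes

$$\frac{1+5\tilde t}{(1+9\tilde t)(1+11\tilde t)}\tilde B\ge\frac{\tilde B}{1+20\tilde t},$$

because $1+25\tilde t+100\tilde t^2\ge1+20\tilde t+99\tilde t^2$. Since $X\ge X/(1+9\tilde t)$, the lemma follows. ■

### E. Proof of Theorem 3

The construction is a dynamic version of the complete-graph example used for static design by Nikolov *et al.* [18].

Take $m$ large in terms of $d$ and $D$. The state space is the orthogonal complement of the all-ones vector $\mathbf 1$ in $\mathbb R^m$. For each pair of coordinates, one sensor measures their difference with unit noise variance. Put

$$\alpha=1-\frac{2d}{Dm},\qquad A=\alpha^{-1/2}I,\qquad Q=qI.$$

By convexity, symmetry and monotonicity, uniform weights of total $d$ solve Problem 2. They give $S=2dI/(m-1)$ and $\overline P=pI$. The scalar Riccati equation shows that $p\ge(m-1)/(Dm)$, with equality in the limit $q\to0$. Choose $q$ so that $p\le1/D$. Then $J^\dagger=p$ and $\nu/d=2p\in[1/D,2/D]$.

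For any feasible schedule,

$$P_{k|k}^{-1}\le\alpha^{k-1}P_{1|1}^{-1}+L.$$

Here $L$ is the Laplacian of the multigraph in which a sensor used at time $k-j$ is an edge of weight $\alpha^j$. Its total edge weight is at most $d/(1-\alpha)=Dm/2$. Edges of weight below $1/4$ contribute at most $Dm/8$.

Put $\delta=\sqrt D/100$, and suppose that $L\ge(D-\delta)I$ on $\mathbf 1^\perp$. Every weighted degree is then at least $(D-\delta)(1-1/m)\ge D-2\delta$. So the total edge weight is at least $7Dm/16$.

The excesses of the degrees over $D-2\delta$ sum to at most $2\delta m$. Thus at most $m/8$ vertices have degree above $D+14\delta$, and their degrees sum to at most $Dm/8+2\delta m\le Dm/4$.

Delete these vertices and all edges of weight below $1/4$. Weight at least $Dm/16$ remains, so some vertex $u$ has remaining degree at least $D/8$. Let $b_w$ be the remaining weight between $u$ and $w$. Each nonzero $b_w$ is at least $1/4$. Hence

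$$\|b\|_2^2\ge D/32,\qquad\|b\|_1\le2D.$$

Take $v=e_u+b/\|b\|_2$, where $e_u$ is a coordinate vector. Then $\|v\|_2^2=2$, and $\mathbf 1'v$ is bounded independently of $m$. Since $v$ is nonnegative and supported on undeleted vertices, for large $m$ we obtain

$$2(D-2\delta)\le(D-\delta)\Big(2-\frac{(\mathbf 1'v)^2}{m}\Big)\le v'Lv\le2(D+14\delta)-2\|b\|_2.$$

This gives $\sqrt{D/32}\le16\delta=0.16\sqrt D$, which is false. Therefore $L$ has an eigenvalue below $D-\delta$ on $\mathbf 1^\perp$ at every time. It follows that

$$\liminf_k\lambda_{\max}(P_{k|k})\ge\frac1{D-\delta}\ge p\Big(1+\frac1{100\sqrt D}\Big)\ge p\Big(1+\frac1{150}\sqrt{\frac\nu d}\Big).\qquad■$$
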